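\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KF}{\mathrm{KF}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{A Quantitative Orthogonality Principle for the Kalman Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how close to optimal a filter gain must be when the estimation error is only approximately orthogonal to the innovation. Weighted by the observability Gramian and normalized, the violation of orthogonality is the sum $\Omega$ of the squared innovation autocorrelations. We show that a small $\Omega$ bounds the relative excess loss with a constant that depends only on the state dimension $n$, and that the best constant is asymptotic to $2\pi n$. If only $N$ lags are used, an unavoidable term of order $n^2/N$ appears. Gradient descent on $\Omega$ itself recovers the Kalman gain with one output, but can be trapped with three.
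\end{abstract}

\section{Introduction}

When a filter gain is learned from data, the noise covariances are usually unknown, and so is the optimal value of the loss. The current loss therefore does not say when to stop. The traditional remedy is to check that the innovations are white. As Mehra \cite{mehra} showed, for a system of order $n$ it is enough that their first $n$ autocorrelations vanish. Computed autocorrelations are never exactly zero, however, and this argument does not say what small ones imply.

Belabbas and Olshevsky \cite{bo} give a natural way to pose the question. They factor the gradient of the innovations loss as $-2W_oK$, where $W_o$ is an observability Gramian and $K$ is the cross-covariance of the estimation error and the innovation. They then treat the factors separately: a constant $\kappa$ bounds $W_o$ from below, and a constant $c$ bounds the excess loss in terms of $\|K\|_F^2$. Both are extrema over a level set of the loss, and depend on the unknown covariances. Yet the combination $K^\T W_oK$ is the sum of the squared autocovariances of the innovations, which can be observed. We ask whether it controls the excess loss \emph{uniformly over all systems of a given order}.

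We know of no earlier bound of this kind. Simpson and Diehl \cite{simpson} use a sum of squares of the same type to show that the loss has a unique stationary point, which is the exact form of the implication. The gradient dominance inequalities of \cite{talebi}, and those for LQR that go back to \cite{fazel}, are quantitative, but their constants depend on the system.

In time series analysis, the normalized sum is the population version of the portmanteau statistic \cite{box,hosking}. Tests based on it and on the logarithmic integral of the spectrum are known to be asymptotically equivalent near a flat spectrum \cite{hong}. That comparison does not cover spectra with deep notches, which are the difficult case here. Sums of squared autocorrelations are also minimized directly in order to tune filters \cite{zhang,almuhaihi}.

In this paper we prove a uniform bound, and show that its leading constant and its range of validity are sharp. We then show that a robust whiteness test needs on the order of $n^2$ lags, although an exact one needs only $n$. Finally, we examine the statistic as an objective for gradient descent. The main tool is an inequality of Remez type, which says that a rational function of degree $n$ cannot have a notch whose average logarithmic depth is much more than $n$.

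\section{Problem Statement}\label{sec:setting}

We work in the setting of \cite{bo}. The system is
\[
x_{t+1}=Ax_t+w_t,\qquad y_{t+1}=Cx_{t+1}+v_{t+1},
\]
with $x_t\in\R^n$ and $y_t\in\R^p$. The noises are mutually independent, zero-mean i.i.d.\ sequences with covariances $Q_w\succ0$ and $R_v\succ0$. A gain $L\in\R^{n\times p}$ defines the filter
\[
\delta_{t+1}=y_{t+1}-CA\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+L\delta_{t+1}.
\]
Put $H=CA$ and $F(L)=A-LH$. We assume that $\cS=\{L\mid\rho(F(L))<1\}$ is nonempty, so that it contains the Kalman gain $L_\KF$. Observability is not assumed unless we say so.

For $L\in\cS$ all expectations are taken in steady state, and we often omit the argument $L$. With $e_t=x_t-\hat x_t$, let
\[
K(L)=\E[e_t\delta_t^\T],\qquad \Gamma_k(L)=\E[\delta_{t+k}\delta_t^\T],\qquad \Sigma(L)=\Gamma_0(L),\qquad \Sigma_\KF=\Sigma(L_\KF).
\]
The orthogonality principle states that $K(L_\KF)=0$. The innovations loss is $J_{\rm innov}=\Tr\Sigma$. We measure suboptimality by
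\[
\cE(L)=\log\det\Sigma(L)-\log\det\Sigma_\KF .
\]
The eigenvalues of $\Sigma_\KF^{-1}\Sigma$ are at least one and have product $e^{\cE}$. Hence
\begin{equation}\label{eq:relative}
\Sigma_\KF\preceq\Sigma(L)\preceq e^{\cE(L)}\Sigma_\KF,\qquad
J_{\rm innov}(L)\le e^{\cE(L)}J_{\rm innov}(L_\KF).
\end{equation}

The recursions $e_{t+1}=Fe_t+(I-LC)w_t-Lv_{t+1}$ and $\delta_{t+1}=He_t+Cw_t+v_{t+1}$ give the classical formula $\Gamma_k=HF^{k-1}K$ for $k\ge1$. The Gramian $W_o=\sum_{k\ge0}(F^\T)^kH^\T HF^k$ therefore satisfies
\[
K^\T W_oK=\sum_{k\ge1}\Gamma_k^\T\Gamma_k .
\]
To remove the dependence on units, set $\hat\Gamma_k=\Sigma^{-1/2}\Gamma_k\Sigma^{-1/2}$ and
\[
\Omega(L)=\sum_{k=1}^\infty\|\hat\Gamma_k\|_F^2,\qquad \Omega_N(L)=\sum_{k=1}^N\|\hat\Gamma_k\|_F^2 .
\]
We call $\Omega$ the \emph{whiteness loss}. It equals $\Tr(K^\T W_oK)$ in output coordinates for which $\Sigma(L)=I$. We study three questions.
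\begin{enumerate}
\item Can $\cE(L)$ be bounded in terms of $\Omega(L)$ and the dimensions alone, and with what constant?
\item How large must $N$ be for $\Omega_N(L)$ to serve the same purpose?
\item Does gradient descent on $\Omega$ find the Kalman gain?
\end{enumerate}

\section{A Certificate of Near-Optimality}\label{sec:certificate}

Our first result is most easily stated in terms of
\[
\omega(L)=\frac{2p\,\Omega(L)}{p+2\Omega(L)}\le 2\Omega(L).
\]
We have $\omega<1$ always if $p=1$, and exactly when $\Omega<p/(2(p-1))$ if $p\ge2$.

\begin{theorem}\label{thm:main}
For every system of order $n$ and every $L\in\cS$ with $\omega(L)<1$,
\[
\cE(L)\le\bigl(1+\sqrt{\pi n}\bigr)^2\,\frac{\omega(L)}{(1-\omega(L))^2}.
\]
\end{theorem}

Together with \eqref{eq:relative}, this bounds the ratio of the current loss to the unknown optimal loss. The bound involves no stability margin, no Gramian eigenvalue and no noise covariance. It can be used as a stopping rule for any method that produces stabilizing gains.

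To state its sharpness, let
\[
c_n=\lim_{\varepsilon\downarrow0}\ \sup\{\cE(L)/\Omega(L)\mid 0<\Omega(L)\le\varepsilon\},
\]
where the supremum is over all systems of order $n$ and their stabilizing gains.

\begin{theorem}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item We have $2\pi n-O(\log n)\le c_n\le2(1+\sqrt{\pi n})^2$. In particular, $c_n/n\to2\pi$.
\item For each $p\ge2$, there are systems of order $p(p-1)$ and stabilizing gains for which $\Omega<p/(2(p-1))$ and $\cE$ is arbitrarily large.
\end{enumerate}
The examples in both parts have $(A,CA)$ observable, and those in part 1 have one output.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

We first pass to the frequency domain. An integral without a differential denotes the mean over the unit circle, and $|\cdot|$ applied to a subset of the circle denotes its normalized length. Let
\[
\Phi(z)=\sum_{k\in\mathbb Z}\Gamma_kz^k,\qquad
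\gamma(z)=\sum_{k\ge1}\hat\Gamma_kz^k=z\,\Sigma^{-1/2}H(I-zF)^{-1}K\Sigma^{-1/2}.
\]
On the circle, the normalized spectrum $\hat\Phi=\Sigma^{-1/2}\Phi\Sigma^{-1/2}$ satisfies
\[
\hat\Phi=I+\gamma+\gamma^*,\qquad \int\|\hat\Phi-I\|_F^2=2\Omega .
\]
Call a polynomial \emph{stable} if it equals $1$ at the origin and has no zeros in the closed unit disc. For $L\in\cS$, the polynomial $\chi_L(z)=\det(I-zF(L))$ is stable. The next lemma is standard.

\begin{lemma}\label{lem:spectrum}
Let $S(z)=I+zH(I-zF)^{-1}(L_\KF-L)$. Then $\Phi=S\Sigma_\KF S^*$ and $\det S=\chi_{L_\KF}/\chi_L$. In particular, $\hat\Phi\succ0$ and $\det\hat\Phi=e^{-\cE}|\chi_{L_\KF}/\chi_L|^2$ on the circle.
\end{lemma}

\begin{proof}
Let $e^\KF_t$ and $\delta^\KF_t$ be the error and the innovation of the Kalman filter. The latter is white because $K(L_\KF)=0$. The difference $d_t=e_t-e_t^\KF$ satisfies
\[
d_{t+1}=Fd_t+(L_\KF-L)\delta^\KF_{t+1},\qquad \delta_{t+1}=Hd_t+\delta^\KF_{t+1}.
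\]
So $S$ is the transfer function from $\delta^\KF$ to $\delta$, with $z$ the unit delay. The formula for $\det S$ follows from $\det(I+XY)=\det(I+YX)$.
\end{proof}

It follows that $\cE=\int\Tr(\hat\Phi-I-\log\hat\Phi)$. The inequality $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$ then gives $\cE\le2\Omega/\min_z\lambda_{\min}(\hat\Phi(z))$. This is not enough, since the denominator can be arbitrarily small even for $n=1$. We have to use the degree of $\hat\Phi$.

Let $\cU_n$ be the class of functions on the circle of the form $v=b+\log|f/g|^2$, where $b\in\R$ and $f,g$ are stable polynomials of degree at most $n$. By the mean value property, $\int v=b$.

\begin{lemma}[The Level Set Lemma]\label{lem:level}
Let $v\in\cU_n$ and $m=|\{v>0\}|$. Then $(1-m)\int v_+\le\pi nm$, where $v_+=\max(v,0)$.
\end{lemma}

The proof is independent of filtering and is given in Section \ref{sec:level}. We use the lemma through the following consequence, which recovers the mean of $u$ from a bounded function of $u$.

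\begin{lemma}\label{lem:mean}
Let $u\in\cU_n$ be nonnegative, with mean $\bar u$. For every $a>0$,
\[
\bar u\le\Bigl(\pi n+\bar u+\frac1a\Bigr)\int\bigl(1-e^{-au}\bigr).
\]
\end{lemma}

\begin{proof}
For $s\ge0$, put $m(s)=|\{u>s\}|$ and $M(s)=\int(u-s)_+\le\bar u$. Lemma \ref{lem:level} applied to $u-s$ gives
\[
M(s)\le(\pi n+M(s))\,m(s)\le(\pi n+\bar u)\,m(s).
\]
Multiply by $ae^{-as}$ and integrate over $s\ge0$. By Fubini's theorem, the left side becomes $\bar u-\frac1a\int(1-e^{-au})$ and the right side becomes $(\pi n+\bar u)\int(1-e^{-au})$.
\end{proof}

The function $-\log\det\hat\Phi$ has mean $\cE$, but need not be nonnegative. We correct it by an analytic factor. For $t=1$, the factor below is that of a Newton step in Wilson's spectral factorization \cite{wilson}, and $\int u_1$ is the entropy integral of $H_\infty$ control \cite{mustafa}.

\begin{lemma}\label{lem:contraction}
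For $t>0$, let $G_t=\frac{1+t}2I+t\gamma$. Then $G_t$ is invertible on the closed disc, with $\|G_t^{-1}\|\le2$. On the circle, $B_t=I-G_t^{-1}$ is a strict contraction, and
\[
u_t:=-\log\det(I-B_tB_t^*)=\log\frac{|\det G_t|^2}{\det(t\hat\Phi)}
\]
is a nonnegative element of $\cU_n$ with mean $\cE+p\log\frac{(1+t)^2}{4t}\ge\cE$.
\end{lemma}

\begin{proof}
On the circle, $G_t+G_t^*=I+t\hat\Phi\succ I$. The left side is harmonic, so $G_t+G_t^*\succ I$ on the closed disc. This proves the first claim. Next,
\[
I-B_tB_t^*=G_t^{-1}(G_t+G_t^*-I)G_t^{-*}=G_t^{-1}(t\hat\Phi)G_t^{-*}\succ0
\]
on the circle. This gives the contraction property, the second formula for $u_t$, and $u_t\ge0$. Finally,
\[
\det G_t=\Bigl(\frac{1+t}2\Bigr)^p\frac{f}{\chi_L},\qquad
f(z)=\det\Bigl(I-zF+\frac{2tz}{1+t}K\Sigma^{-1}H\Bigr).
\]
The polynomial $f$ has degree at most $n$, and is stable because $G_t$ is invertible. By Lemma \ref{lem:spectrum}, the factor $\chi_L$ cancels and
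$u_t=\cE+p\log\frac{(1+t)^2}{4t}+\log|f/\chi_{L_\KF}|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $t=p/(p+2\Omega)$ and $u=u_t$. On the circle, $G_t=I+X+iY$ with the Hermitian matrices $X=\frac12(t\hat\Phi-I)$ and $Y=\frac t{2i}(\gamma-\gamma^*)$. Parseval's identity gives
\begin{equation}\label{eq:XY}
4\int\|X\|_F^2=p(1-t)^2+2t^2\Omega=\omega,\qquad 4\int\|Y\|_F^2=2t^2\Omega\le\omega .
\end{equation}
Note that $I+X\succ\frac12I$. With $Z=(I+X)^{-1/2}Y(I+X)^{-1/2}$, we have $u=u'+u''$, where
\[
u'=\log\frac{\det(I+X)^2}{\det(I+2X)}\ge0,\qquad u''=\log\det(I+Z^2)\ge0 .
\]
The second term satisfies $u''\le\|Z\|_F^2\le4\|Y\|_F^2$. For the first, the eigenvalues $\lambda_j$ of $X$ exceed $-1/2$, so
\[
e^{-u'}=\prod_j\Bigl(1-\frac{\lambda_j^2}{(1+\lambda_j)^2}\Bigr)\ge1-\sum_j\frac{\lambda_j^2}{(1+\lambda_j)^2}\ge1-4\|X\|_F^2 .
\]
Consequently, for $0<a\le1$,
\[
1-e^{-au}\le\bigl(1-e^{-u'}\bigr)+au''\le4\|X\|_F^2+4a\|Y\|_F^2 .
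\]
By \eqref{eq:XY}, the mean of the left side is at most $(1+a)\omega$. Put $s=\sqrt{\pi n+\bar u}$ and apply Lemma \ref{lem:mean} with $a=1/s$ to obtain
\[
s^2-\pi n=\bar u\le(s^2+s)(1+1/s)\,\omega=(1+s)^2\omega .
\]
Since $\omega<1$, solving this quadratic inequality yields
\[
1+s\le\frac{1+\sqrt{\omega+(1-\omega)\pi n}}{1-\omega}\le\frac{1+\sqrt{\pi n}}{1-\omega}.
\]
The theorem follows from $\cE\le\bar u\le(1+s)^2\omega$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Examples are easiest to build without process noise. A \emph{limit model} is a triple $(A,H,R)$ with $\rho(A)<1$, $(A,H)$ observable and $R\succeq0$. To a gain $L$ for which $F=A-LH$ has $\rho(F)<1$, it assigns the spectrum
\begin{equation}\label{eq:limit}
\Phi=SRS^*,\qquad S=I-zH(I-zF)^{-1}L=\bigl(I+zH(I-zA)^{-1}L\bigr)^{-1}.
\end{equation}
We define $\Sigma$, $\Omega$ and $\Omega_N$ from the Fourier coefficients of $\Phi$ as before. The next lemma brings such examples back to the setting of Section \ref{sec:setting}.

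\begin{lemma}\label{lem:realize}\leavevmode
\begin{enumerate}
\item Fix a limit model and a stabilizing gain $L$ with $\Sigma(L)\succ0$. There is a sequence of systems as in Section \ref{sec:setting}, with the same dimensions and with $(A,CA)$ observable, along which $\Sigma_\KF\to R$ and the functions $\Sigma,\Omega,\Omega_N$ converge to those of the model in $C^2$ near $L$.
\item Let $\Phi\not\equiv0$ be a ratio of cosine polynomials of degree at most $n$, with nonnegative numerator and positive denominator. There is a sequence of single-output systems of order $n$ with $(A,CA)$ observable, and of stabilizing gains, along which $\Omega$ and $\Omega_N$ converge to the values given by $\Phi$, and $\cE\to\log\int\Phi-\int\log\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, keep $H$ fixed and replace $(A,R)$ by $(A+\varepsilon I,R+\varepsilon I)$. For small $\varepsilon>0$ this is a limit model with $A$ invertible and $R\succ0$. Then \eqref{eq:limit} is the innovation spectrum of the system with $C=HA^{-1}$, $R_v=R$ and $Q_w=0$. Now set $Q_w=\varepsilon'I$. At both stages, $\Sigma,\Omega,\Omega_N$ are obtained from Lyapunov equations in $F$ and the inverse of $\Sigma$, so they are jointly smooth in the gain and the perturbation. Moreover $R_v\preceq\Sigma_\KF\preceq\Sigma(0)$, and $\Sigma(0)\to R_v$ as $\varepsilon'\to0$. It remains to let $\varepsilon\to0$, with $\varepsilon'$ small enough in terms of $\varepsilon$.

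For part 2, we may assume $\Phi>0$, by adding a constant that decreases to zero and using monotone convergence for $\int\log\Phi$. By the Fej\'er--Riesz theorem, $\Phi=R|f/g|^2$ with $R>0$ and real stable polynomials $f,g$ of degree at most $n$. Choose an observable companion pair $(A,H)$ with $\det(I-zA)=f$, and place the poles so that $\chi_L=g$. Then $S=f/g$ in \eqref{eq:limit} and $\int\log\Phi=\log R$, so part 1 applies.
\end{proof}

In the single-output examples we use the coordinate $x=\eta^{-1}\tan(\theta/2)$ for $z=e^{i\theta}$, where $\eta>0$. In this coordinate,
\begin{equation}\label{eq:measure}
\frac{d\theta}{2\pi}=\frac{\eta\,dx}{\pi(1+\eta^2x^2)},\qquad x^2=\frac1{\eta^2}\,\frac{1-\cos\theta}{1+\cos\theta}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textbf{Part 1.} The upper bound follows from Theorem \ref{thm:main}. For the lower bound we use a Chebyshev notch. Let $d$ be the largest odd integer not exceeding $n$, let $T_d$ be the Chebyshev polynomial, and put
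\[
\varphi(x)=\frac1{1+d^{-2}T_d(1/x)^2}.
\]
By \eqref{eq:measure}, $\Phi=\varphi(x)$ satisfies the hypothesis of Lemma \ref{lem:realize}(2). Define
\[
I_0=-\int_\R\log\varphi\,dx,\qquad I_1=\int_\R(1-\varphi)\,dx,\qquad I_2=\int_\R(1-\varphi)^2\,dx .
\]
Since $d$ is odd, $|T_d(1/x)|\le\min(1,d/|x|)$ for $|x|\ge1$. Hence all three integrals are finite, and $I_2\le I_1\le2+4/d$. For $0<|x|<1$, we have $|T_d(1/x)|\ge\frac12\exp(d\arcosh(1/|x|))$. As $\int_{-1}^1\arcosh(1/|x|)\,dx=\pi$, it follows that
\[
I_0\ge2\pi d-4\log(2d).
\]
Now let $\eta\to0$. By \eqref{eq:measure} and dominated convergence,
\[
\log\int\Phi-\int\log\Phi=\frac\eta\pi(I_0-I_1)+o(\eta),\qquad
2\Omega=\frac{\int\Phi^2}{(\int\Phi)^2}-1=\frac\eta\pi I_2+o(\eta).
\]
Therefore $c_n\ge2(I_0-I_1)/I_2\ge2\pi n-O(\log n)$.

\smallskip
\textbf{Part 2.} For $0<r<1$, let $M\succ0$ be the $p\times p$ matrix with unit diagonal and all other entries equal to $-r/(p-1)$. Write $M=URU^\T$, with $U$ unit lower triangular and $R$ diagonal, and let $D(z)=\diag(z,\dots,z^p)$. Then $DU^{-1}D^{-1}=I+\sum_{k=1}^{p-1}L_kz^k$ for some real matrices $L_k$.

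Stack the $L_k$ to form $L$, let $A$ have identity blocks on its block superdiagonal and zeros elsewhere, and let $H=(I,0,\dots,0)$. This is a limit model of order $p(p-1)$ with $S=DUD^{-1}$. The gain is stabilizing because $\chi_L=\det(I-zA)\det S^{-1}=1$. The spectrum $\Phi=DMD^*$ has entries $M_{jk}z^{j-k}$, so
\[
\Sigma=I,\qquad \Omega=\sum_{j>k}M_{jk}^2=\frac{r^2p}{2(p-1)},\qquad \log\frac{\det\Sigma}{\det R}=-\log\det M .
\]
The last quantity tends to infinity as $r\uparrow1$. Lemma \ref{lem:realize}(1) completes the proof.
\end{proof}

\section{Certificates from Finitely Many Lags}\label{sec:lags}

By the Cayley--Hamilton theorem, $\Omega_n=0$ implies $\Omega=0$, and hence $\cE=0$. This suggests that a number of lags proportional to $n$ should be enough to test a filter. The right order turns out to be $n^2$.

\begin{theorem}\label{thm:lags}\leavevmode
\begin{enumerate}
\item For every system of order $n$, every $L\in\cS$ and every $N\ge1$,
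\[
\cE(L)\le(1+\pi n)\frac{\beta}{1-\beta}\qquad\text{whenever}\qquad\beta:=4\Omega_N(L)+\frac n{N+1}<1 .
\]
\item For all $N\ge n\ge2$, there are a single-output system of order $n$ with $(A,CA)$ observable and a gain $L\in\cS$ such that
\[
\Omega_N(L)<3e^{1-n}\qquad\text{and}\qquad\cE(L)>\frac{(n-1)^2}{9N}.
\]
\end{enumerate}
\end{theorem}

For $0<\varepsilon\le1$, part 1 shows that $\cE\le\varepsilon$ as soon as $N\ge11n^2/\varepsilon$ and $\Omega_N\le\varepsilon/(44n)$. Part 2 shows that if $n\le N\le(n-1)^2/(9\varepsilon)$, then no tolerance on $\Omega_N$ gives this conclusion unless it is exponentially small in $n$. In particular, the first $n$ autocorrelations can be exponentially small while the innovations loss is exponentially larger than its optimal value.

\begin{proof}
\textbf{Part 1.} Use Lemma \ref{lem:contraction} with $t=1$ and drop the subscript, so that $G=I+\gamma$ and $\bar u=\cE$. Write $B=\sum_{k\ge1}b_kz^k$. We have $1-e^{-u}=1-\det(I-BB^*)\le\|B\|_F^2$, so Lemma \ref{lem:mean} with $a=1$ gives
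\[
\cE\le(1+\pi n+\cE)\sum_{k\ge1}\|b_k\|_F^2 .
\]
It suffices to show that the sum is at most $\beta$.

Since $B=G^{-1}\gamma$ and $G^{-1}$ is analytic, the first $N$ coefficients of $B$ do not change if $\gamma$ is truncated after lag $N$. As $\|G^{-1}\|\le2$, Parseval's identity gives $\sum_{k\le N}\|b_k\|_F^2\le4\Omega_N$.

For the other coefficients we use a classical Hankel matrix argument. The matrix inversion lemma gives
\[
b_k=\Sigma^{-1/2}H(F-K\Sigma^{-1}H)^{k-1}K\Sigma^{-1/2},
\]
so the block Hankel matrix $(b_{j+k-1})_{j,k\ge1}$ has rank at most $n$. It is a block of the operator of multiplication by $B$ on $L^2$, so its norm is at most one. Its squared Hilbert--Schmidt norm $\sum_kk\|b_k\|_F^2$ is therefore at most $n$. Hence $\sum_{k>N}\|b_k\|_F^2\le n/(N+1)$.

\smallskip
\textbf{Part 2.} Let $d=n-1$, and let $P$ be the Butterworth polynomial of degree $d$. Thus $P$ is real and monic, its zeros lie in the open left half-plane, $P(0)=1$, and $|P(ix)|^2=1+x^{2d}$. Put
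\[
r=e^{-d/(2N)},\qquad\eta=\frac1e\,\frac{1-r}{1+r}=\frac1e\tanh\frac d{4N},\qquad
s(z)=\frac1\eta\,\frac{1-z}{1+z},\qquad B(z)=\frac{-z}{P(s(z))}.
\]
The function $B$ is rational of degree at most $n$ and analytic on the closed disc. There $|B|\le1$, with equality only at $z=1$, where $B=-1$. So $1-B$ has no zeros on the closed disc, and
\[
\Phi=\frac{1-|B|^2}{|1-B|^2}=1+\gamma+\bar\gamma,\qquad\gamma=\frac B{1-B},
\]
has mean one and satisfies the hypothesis of Lemma \ref{lem:realize}(2). It suffices to prove the two strict inequalities for this spectrum.

If $|z|=r$, then $\re s(z)\ge e$, so $|P(s(z))|\ge e^d$ and $|\gamma(z)|\le e^{-d}/(1-e^{-1})$. Parseval's identity on this circle gives
\[
\Omega_N\le r^{-2N}\max_{|z|=r}|\gamma(z)|^2<3e^{-d}.
\]
On the unit circle, $1-|B|^2=x^{2d}/(1+x^{2d})\le\min(1,x^{2d})$, and $\int\log|1-B|=0$. By \eqref{eq:measure},
\[
-\int\log\Phi\ge\frac\eta{\pi(1+\eta^2)}\int_{-1}^12d\log\frac1{|x|}\,dx=\frac{4d\eta}{\pi(1+\eta^2)}.
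\]
Since $d/(4N)\le1/4$, we have $\frac{47}{48}\cdot\frac d{4eN}\le\eta\le\frac1{4e}$. The last expression is therefore at least $0.113\,d^2/N>d^2/(9N)$.
\end{proof}

\section{Gradient Descent on the Whiteness Loss}\label{sec:descent}

Since a small whiteness loss certifies a good gain, one may try to minimize it directly, as is done for related objectives in \cite{zhang,almuhaihi}. Whether this is safe depends on the number of outputs.

\begin{theorem}\label{thm:descent}
Let $p=1$ and let $(A,CA)$ be observable. Then $L_\KF$ is the only stationary point of $\Omega$ in $\cS$, and the solution of $\dot L=-\nabla\Omega(L)$ converges to $L_\KF$ from every $L(0)\in\cS$.
\end{theorem}

Under the same observability assumption, the gradient flow of $J_{\rm innov}$ converges to $L_\KF$ for every $p$ \cite{bo}. The next example shows that this fails for $\Omega$.

\begin{example}[A spurious local minimum with two states and three outputs]\label{ex:spurious}
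Put $a=1/\sqrt3$, and consider the limit model and the gain
\[
A=\begin{pmatrix}0&0\\-1&0\end{pmatrix},\quad
H=\begin{pmatrix}0&0\\1&0\\0&1\end{pmatrix},\quad
R=\diag(1,1,0),\quad
L_0=-\begin{pmatrix}a&0&0\\0&1/2&0\end{pmatrix}.
\]
The matrix $F(L_0)$ is nilpotent. For $L=(\ell_{jk})$ near $L_0$, write $\Phi=\Psi\Psi^*$ with $\Psi=S\begin{psmallmatrix}1&0\\0&z\\0&0\end{psmallmatrix}$, and denote the $j$th row of $\Psi$ by $z^{j-1}s_j(z)$. From $S^{-1}=I+zHL+z^2HAL$ we obtain $s_1=(1,0)$ and
\begin{equation}\label{eq:rows}
\begin{aligned}
s_2+\ell_{11}s_1+\ell_{12}zs_2+\ell_{13}z^2s_3&=(0,1),\\
s_3+\ell_{21}z^{-1}s_1+(1+\ell_{22})s_2+\ell_{23}zs_3&=(0,1).
\end{aligned}
\end{equation}
We have $\Sigma_{jk}=\int z^{j-k}s_js_k^*$. At $L_0$ the $s_j$ are constant, with $s_2=(a,1)$ and $s_3=\frac12(-a,1)$, and $\Sigma=\diag(1,\frac43,\frac13)$. Near $L_0$ we may thus define the $2\times2$ matrix
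\[
M=\Psi^*\Sigma^{-1}\Psi=\sum_{j,k}z^{k-j}(\Sigma^{-1})_{jk}\,s_j^*s_k .
\]
It satisfies $\int\Tr M=3$ and $\int\|M\|_F^2=\int\|\hat\Phi\|_F^2=3+2\Omega$, so that
\begin{equation}\label{eq:frame}
\Omega=\frac34+\frac12\int\Bigl\|M-\frac32I\Bigr\|_F^2 .
\end{equation}
At $L_0$, the matrix $M$ is the sum of the projections onto three lines at angles $0$, $\pi/3$ and $2\pi/3$. This sum is $\frac32I$, so $L_0$ is a local minimum with $\Omega=3/4$.

We claim that this minimum is nondegenerate. Let a dot denote the derivative at $L_0$ in a direction $V=(v_{jk})$. By \eqref{eq:frame}, we must show that $\dot M\equiv0$ implies $V=0$. From \eqref{eq:rows},
\[
\dot s_2=-(v_{11}s_1+v_{12}zs_2+v_{13}z^2s_3),\qquad
\dot s_3=-\tfrac12\dot s_2-(v_{21}z^{-1}s_1+v_{22}s_2+v_{23}zs_3).
\]
Hence $\dot\Sigma_{12}=\dot\Sigma_{13}=0$ and $\dot\Sigma_{23}=-av_{21}-v_{12}/3$. Using $\frac34s_2-\frac32s_3=\frac{3a}2s_1$, we find that the coefficient of $z^2$ in $\dot M$ is $-\frac{3a}2v_{13}s_1^\T s_3$. So $v_{13}=0$. The coefficient of $z$ is
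\[
-\tfrac{3a}2v_{12}\,s_1^\T s_2+\Bigl(\tfrac34v_{12}s_2+\tfrac94v_{21}(-1,a)-3v_{23}s_3\Bigr)^\T s_3 .
\]
Since $s_2$ and $s_3$ are independent, $v_{12}=0$. Since $(-1,a)$ and $s_3$ are independent, $v_{21}=v_{23}=0$.

Only $v_{11}$ and $v_{22}$ remain. They keep the $s_j$ constant in $z$, and rotate the second and third lines at some rates $\dot\theta_2,\dot\theta_3$. The condition $\dot M=0$ now reads $\dot\theta_2e^{2\pi i/3}+\dot\theta_3e^{4\pi i/3}=0$, so both rates vanish. Thus $\dot s_2$ is parallel to $s_2$, which gives $v_{11}=0$, and $\dot s_3$ is parallel to $s_3$, which gives $v_{22}=0$.

A nondegenerate minimum survives small $C^2$ perturbations. By Lemma \ref{lem:realize}(1), there is a nonempty open set of systems with $Q_w\succ0$, $R_v\succ0$ and $(A,CA)$ observable for which $\Omega$ has a strict local minimum with value close to $3/4$. This minimum attracts an open set of initial gains, whereas $\Omega(L_\KF)=0$.
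\end{example}

\begin{proof}[Proof of Theorem \ref{thm:descent}]
We differentiate in the direction $V=K/\Sigma$. Up to a scalar factor, this is the direction used for the prediction error in \cite{simpson}. The derivative of $\log\chi_L$ is $zH(I-zF)^{-1}V=\gamma$. By Lemma \ref{lem:spectrum}, the derivative of $\Phi$ is therefore $-(\gamma+\bar\gamma)\Phi=(1-\hat\Phi)\Phi$. Let $\mu_k=\int\hat\Phi^k$. From $1+2\Omega=\int\Phi^2/(\int\Phi)^2$ and $\mu_1=1$, we get
\[
d\Omega(L)\cdot V=(\mu_2-\mu_3)-\mu_2(1-\mu_2)=-\int\hat\Phi\,(\hat\Phi-\mu_2)^2 .
\]
At a stationary point $\hat\Phi$ is thus constant. Then $S$ has constant modulus on the circle and no zeros in the disc, so $S\equiv S(0)=1$. This means that $HF^k(L_\KF-L)=0$ for all $k\ge0$. Since $(F,H)$ is observable, $L=L_\KF$.

The Coercivity Lemma of \cite{bo} states that, if $(A,CA)$ is observable, then $J_{\rm innov}(L)\to\infty$ as $\|L\|_F\to\infty$ or $\rho(F(L))\to1$ within $\cS$. For $p=1$, the quantity $\omega=2\Omega/(1+2\Omega)$ is bounded away from $1$ on each sublevel set of $\Omega$. By Theorem \ref{thm:main} and \eqref{eq:relative}, $J_{\rm innov}$ is bounded on such a set, which is therefore a compact subset of $\cS$. The flow then exists for all time, and converges to $L_\KF$ by LaSalle's principle.
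\end{proof}

\section{The Level Set Lemma}\label{sec:level}

It remains to prove Lemma \ref{lem:level}. It belongs to the family of Remez-type inequalities surveyed in \cite{erdelyi}, and we give a direct proof because we need its exact leading constant. The difficulty is that $\{v>0\}$ may consist of many arcs, and that the zeros and poles may be arbitrarily close to the circle. We test $v$ against the normal derivative of a bounded harmonic function, so that each pair of a zero and a pole contributes a bounded amount wherever it lies. The arcs are handled together by exponentiating their harmonic measure, a device familiar from the Stein--Weiss lemma on conjugate functions \cite{stein}. We prove a slightly stronger statement.

\begin{lemma}\label{lem:tan}
Let $v\in\cU_n$, and suppose that $m=|\{v>0\}|$ lies in $(0,1)$. Then $\int v_+\le2n\tan(\pi m/2)$.
\end{lemma}

This implies Lemma \ref{lem:level}, because $\sin(\pi m/2)\le\pi m/2$ and $\cos(\pi m/2)\ge1-m$, and the cases $m=0$ and $m=1$ are trivial.

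\begin{proof}
The function $v$ is real analytic and nonconstant, so it has finitely many zeros. Let $\cI$ be the interior of the closure of $\{v>0\}$. It is a finite union of arcs $(e^{i\alpha_l},e^{i\beta_l})$ with distinct endpoints. We have $|\cI|=m$, with $v\ge0$ on $\cI$ and $v\le0$ elsewhere.

\smallskip
\textbf{Step 1: the test function.} For $|z|<1$, let
\[
\phi(z)=\sum_l\int_{\alpha_l}^{\beta_l}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\frac{d\theta}{2\pi},\qquad
q(z)=e^{i\pi\phi(z)}=e^{i\pi m}\prod_l\frac{1-ze^{-i\beta_l}}{1-ze^{-i\alpha_l}} .
\]
Write $\phi=x+iy$. Then $x$ is the harmonic measure of $\cI$, so $0<x<1$ in the disc. Away from the endpoints, $\phi$ extends analytically across the circle, with $x=1$ on $\cI$ and $x=0$ on the complementary arcs. Put
\[
\tau=\tan\frac{\pi\phi}4=i\,\frac{1-q^{1/2}}{1+q^{1/2}},\qquad
h=\re\tau=\frac{\sin(\pi x/2)}{\cos(\pi x/2)+\cosh(\pi y/2)}\in[0,1].
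\]
Here $q^{1/2}$ lies in the first quadrant, and $q$ has a simple zero or pole at each endpoint $\zeta$. So $\tau$ is continuous on the closed disc, and $\tau'(z)=O(|z-\zeta|^{-1/2})$ near $\zeta$. In particular, $\tau$ is absolutely continuous on the circle. Our test function is the outward normal derivative $\psi=\partial_rh=\re(z\tau')$, which is integrable.

\smallskip
\textbf{Step 2: the sign and size of $\psi$.} On the complementary arcs $h=0$, while $h\ge0$ inside the disc. Hence $\psi\le0$ there. On $\cI$ the function $x$ takes its maximum value $1$, so the Cauchy--Riemann equations give $\partial_ry=0$ and $\partial_rx=|\phi'|$. Therefore
\[
\psi=\frac{\pi|\phi'|}{1+\cosh\pi y}\qquad\text{on }\cI .
\]
The rational function $q$ maps the disc into the upper half-plane and the circle into $\R\cup\{\infty\}$. Thus $\Theta=(q-e^{i\pi m})/(q-e^{-i\pi m})$ is a finite Blaschke product, and $\Theta(0)=0$. On the circle, $|\Theta'|$ is the sum of the Poisson kernels at the zeros of $\Theta$, so $|\Theta'|\ge1$. Since $q=-e^{-\pi y}$ on $\cI$, this reads
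\[
1\le\frac{2\sin(\pi m)\,|q'|}{|q-e^{-i\pi m}|^2}=\frac{\pi|\phi'|\sin\pi m}{\cosh\pi y+\cos\pi m}.
\]
It follows that on $\cI$,
\[
\psi\ge\frac{\cosh\pi y+\cos\pi m}{(1+\cosh\pi y)\sin\pi m}\ge\frac{1+\cos\pi m}{2\sin\pi m}=\frac1{2\tan(\pi m/2)}.
\]
Combining the two cases, we have almost everywhere on the circle
\begin{equation}\label{eq:pointwise}
v_+\le2\tan(\pi m/2)\,v\psi .
\end{equation}

\smallskip
\textbf{Step 3: the mean of $v\psi$.} Write $\tau=\sum_{k\ge0}\tau_kz^k$. By absolute continuity, $z\tau'$ has Fourier coefficients $k\tau_k$, so $\int\psi=0$. For $|\zeta|<1$, the uniformly convergent series $\log|1-\bar\zeta z|^2=-\sum_{k\ge1}(\bar\zeta^kz^k+\zeta^kz^{-k})/k$ gives
\[
\int\psi\,\log|1-\bar\zeta z|^2=-\re\sum_{k\ge1}\tau_k\zeta^k=h(0)-h(\zeta).
\]
Since $v\in\cU_n$, there are points $\zeta_j,\xi_j$ of the open disc, possibly zero, such that
\[
v=b+\sum_{j=1}^n\bigl(\log|1-\bar\zeta_jz|^2-\log|1-\bar\xi_jz|^2\bigr).
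\]
Hence $\int v\psi=\sum_{j=1}^n(h(\xi_j)-h(\zeta_j))\le n$. Integrating \eqref{eq:pointwise} completes the proof.
\end{proof}

\section{Conclusion}

We have shown that the orthogonality principle is stable, uniformly over all systems of a given order, when its violation is measured with the observability Gramian. The best constant is asymptotic to $2\pi n$, and the range $\Omega<p/(2(p-1))$ of the certificate cannot be enlarged in general. A test based on finitely many lags needs on the order of $n^2$ of them, unless its tolerance is exponentially small. The whiteness loss is a safe objective for gradient descent with one output, but not in general.

Our certificates concern the innovations loss. They cannot locate the gain without an observability assumption, since the spurious stationary points in \cite{bo} have $\Omega=0$. They are also stated for exact autocorrelations, and we have not determined how many samples are needed to apply them. Finally, we do not know whether the whiteness loss can have a spurious local minimum with two outputs.

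\end{document}
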